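# A CONVERSE TO THE CONVEX SEPARATION THEOREMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in an arbitrary real Banach space, all closed convex sets that can be separated by a closed hyperplane from every closed convex set disjoint from them. Besides the weakly compact sets and the sets satisfying a normal compactness condition, there is exactly one more class, which is described by the position of the set in the bidual. This class gives a separation theorem that requires neither compactness nor interior points. It is empty in reflexive spaces and nonempty in every nonreflexive space that is separable or, more generally, weakly compactly generated.

## 1. Introduction

Two disjoint closed convex subsets of a Banach space need not be separated by a closed hyperplane. Two kinds of hypotheses on one of the sets are known to prevent this. The first is weak compactness. The second is the existence of an interior point, together with its relaxations in variational analysis: the *compactly epi-Lipschitzian* (CEL) property and *sequential normal compactness* (SNC). Hypotheses of the second kind underlie the convex extremal principle of Mordukhovich and Nam [11] and of Mordukhovich, Nam, Rector and Tran [12], from which the latter paper derives the rules of convex calculus.

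Our goal is to find *all* the sets for which a separation theorem holds. Let us say that a nonempty closed convex set $\Omega\subset X$ has the *separation property* if it can be separated from every nonempty closed convex set disjoint from it. Questions of this type were studied in finite dimensions by Klee [10]. The closest result known to us is due to Ernst and Théra [4]: an unbounded closed convex subset of a Hilbert space has the separation property if and only if it has finite codimension and nonempty interior relative to its affine hull. Thus in Hilbert spaces the two classical cases are the only ones. For the different problem of strong separation, see [5, 14].

We solve the problem in every Banach space, and the answer contains a third case. Let $\widetilde\Omega$ be the weak\* closure of $\Omega$ in $X^{**}$. Theorem 5.4 states that $\Omega$ has the separation property if and only if one of the following holds:

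**(i)** $\Omega$ is weakly compact.

**(ii)** $\Omega$ is *conically normally compact*. This weakening of the SNC property reduces to the CEL property in separable and in reflexive spaces.

**(iii)** $\widetilde\Omega$ is CEL in $X^{**}$, the cone that it generates in $X^{**}/X$ is open once its vertex is removed, and $\Omega$ has no weak asymptotic direction.

For example, the bounded set
$$\{x\in c_0\mid x_m^2\le x_n\ \text{ whenever }n\le m\}$$
satisfies (iii) but neither (i) nor (ii). We construct such sets in every nonreflexive weakly compactly generated space. Within this class of spaces, the dichotomy of Ernst and Théra therefore characterizes reflexivity.

The general problem cannot be reduced to separable quotients, whose existence was recently shown to be independent of ZFC, relative to a large cardinal hypothesis [13]. We use instead a one-sided version of the weak\* basic sequences of Johnson and Rosenthal [9].

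Section 2 collects preliminaries, and Section 3 develops the sequences just mentioned. Section 4 relates them to the extremal principle. Section 5 proves the characterization, and Section 6 constructs the new sets.

Throughout, $X\ne\{0\}$ is a real Banach space. The closed unit balls of $X,X^*,X^{**}$ are $\mathbb B,\mathbb B^*,\mathbb B^{**}$, the unit sphere of $X^*$ is $S^*$, and $\pi\colon X^{**}\to X^{**}/X$ is the quotient map. We write $\mathbb R^+(A):=\{ta\mid t>0,\ a\in A\}$ and $t^+:=\max\{t,0\}$. The support function on $X^*$ of a subset $A$ of $X$ or $X^{**}$ is $\sigma_A$. The letters $\Omega,\Theta$ always denote nonempty closed convex subsets of $X$. The properties of $\Omega$ studied below are translation invariant, so **we assume in all proofs that $0\in\Omega$**.

## 2. Basic Definitions and Preliminaries

The sets $\Omega$ and $\Theta$ are *separated* if
$$\sup_{x\in\Omega}\langle x^*,x\rangle\le\inf_{x\in\Theta}\langle x^*,x\rangle\quad\text{for some }x^*\ne0.\tag{2.1}$$
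By the Hahn–Banach theorem, (2.1) fails exactly when the convex cone $\mathbb R^+(\Omega-\Theta)$ is dense in $X$. The sets form an *extremal system* if $0\notin\operatorname{int}(\Omega-\Theta)$; see [12, Theorem 3.5(i)]. Disjoint sets always do.

If $0\in\Omega$ and $r>0$, the intersection rule [12, Theorem 3.6(ii)] gives
$$\sigma_{\Omega\cap r\mathbb B}(x^*)=\min\{\sigma_\Omega(x^*-y^*)+r\|y^*\|\mid y^*\in X^*\}.\tag{2.2}$$
Every $z\in\widetilde\Omega\cap r\mathbb B^{**}$ is dominated by this function. Hence
$$\widetilde\Omega\cap r\mathbb B^{**}\ \text{ is the weak}^*\text{ closure of }\ \Omega\cap r\mathbb B.\tag{2.3}$$
We have $\widetilde\Omega\cap X=\Omega$. The equality $\widetilde\Omega=\Omega$ means that $\Omega$ is *boundedly weakly compact*, that is, its intersections with closed balls are weakly compact.

The norm of $z\in X^{**}$ on the annihilator of a finite set $F\subset X$ equals $\operatorname{dist}(z,\operatorname{span}F)$. Consequently, if $0<\gamma<\operatorname{dist}(z,X)$, then
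$$\text{for each finite }F\subset X\text{ there is }x^*\in S^*\text{ with }x^*|_F=0\text{ and }\langle z,x^*\rangle>\gamma.\tag{2.4}$$

The set $\Omega$ is *CEL* if $0\in\operatorname{int}(\Omega+K)$ for some polytope $K$. By [3, Theorem 2.5], this agrees with the usual definition and means that $\Omega$ has nonempty interior relative to a closed affine subspace of finite codimension containing it. Since $\Omega+K$ is closed, the CEL property amounts to
$$\varepsilon\|x^*\|\le\sigma_\Omega(x^*)+\sigma_K(x^*)\quad\text{for all }x^*\in X^*\tag{2.5}$$
with some $\varepsilon>0$ and some polytope $K\subset X$. Likewise, $\widetilde\Omega$ is CEL in $X^{**}$ exactly when (2.5) holds with a polytope $K\subset X^{**}$, because $\widetilde\Omega+K$ is weak\* closed.

The set $\Omega$ is *SNC* if there is no weak\* null sequence $\{x_n^*\}\subset S^*$ with $\sigma_\Omega(x_n^*)\to0$. By the Brøndsted–Rockafellar theorem, this is equivalent to the definition in [11] at any point of $\Omega$.

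A space is *weakly compactly generated* (WCG) if it contains a linearly dense weakly compact set. Separable spaces and reflexive spaces are WCG. We call a set $A\subset X$ *weakly countably determined* (WCD) if there are weak\* compact sets $K_j\subset X^{**}$, $j\in\mathbb N$, such that for any $x\in A$ and $z\in X^{**}\setminus X$ some $K_j$ contains $x$ but not $z$. A space is WCD if it contains a linearly dense WCD set; this is the class studied in [16, 17]. Every WCG space is WCD.

## 3. Conically Null Sequences

**Definition 3.1 (conically null sequences).** Given $\{x_n^*\}\subset S^*$, let $P_k$ be the set of finite linear combinations of $\{x_n^*\mid n\ge k\}$ with nonnegative coefficients. The sequence is *conically null* if every bounded sequence $u_k^*\in P_k$ is weak\* null. Equivalently,
$$\sup\{|\langle u^*,x\rangle|\mid u^*\in P_k\cap\mathbb B^*\}\to0\quad\text{for each }x\in X.$$

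A conically null sequence is weak\* null. Its subsequences and its negative are also conically null. We shall use the following observation several times: a bounded sequence with $\limsup_n\langle x_n^*,x\rangle\le0$ on a dense set is weak\* null. Indeed, the inequality extends to all $x$ and then applies to $-x$.

The selection at the start of the next proof is modeled on [9].

**Lemma 3.2 (one-sided density conditions).** *Let $\{x_n^*\}\subset S^*$.*

**(i)** *If $\sum_n\langle x_n^*,x\rangle^+<\infty$ for all $x$ in a dense set, then the sequence has a conically null subsequence.*

**(ii)** *If the sequence is conically null, then it has a subsequence for which the set*
$$D:=\{x\in X\mid\langle x_n^*,x\rangle\ge0\text{ for all large }n\}$$
*is dense in $X$.*

**Proof.** In both cases the sequence is weak\* null. We can therefore choose inductively a subsequence, not relabeled, and finite sets $F_1\subset F_2\subset\dots\subset\mathbb B$ such that
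$$\|u^*\|\le2\max_{x\in F_n}|\langle u^*,x\rangle|\quad\text{for }u^*\in\operatorname{span}\{x_1^*,\dots,x_n^*\},$$
$$|\langle x_m^*,x\rangle|\le2^{-m-3}\quad\text{for }x\in F_{m-1},\ m\ge2.$$
Let $u^*=\sum_na_nx_n^*$ be a weak\* convergent series with partial sums $s_n^*$. The number $\alpha:=\sup_n|a_n|$ is finite by uniform boundedness. Testing on $F_n$ gives $\|s_n^*\|\le2\|u^*\|+\alpha/8$. Since $|a_n|=\|s_n^*-s_{n-1}^*\|$, we get $\alpha\le4\|u^*\|+\alpha/4$. Thus
$$|a_n|\le6\|u^*\|\quad\text{and}\quad\|s_n^*\|\le3\|u^*\|\quad\text{for all }n.\tag{3.1}$$

(i) For $u^*\in P_k\cap\mathbb B^*$ we have $\langle u^*,x\rangle\le6\sum_{n\ge k}\langle x_n^*,x\rangle^+$. The right-hand side tends to zero on a dense set, so the subsequence is conically null.

(ii) Let $V_k$ be the weak\* closure of $P_k\cap\mathbb B^*$. Then $\sup_{u^*\in V_k}|\langle u^*,x\rangle|\to0$ for each $x$. Let $Q_k$ be the convex cone of sums of weak\* convergent series $\sum_{n\ge k}a_nx_n^*$ with $a_n\ge0$. By (3.1), $Q_k\cap\mathbb B^*\subset3V_k$, and so $\bigcap_kQ_k=\{0\}$.

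We claim that $Q_k$ is weak\* closed. Let a net $u_\nu^*\in Q_k\cap\mathbb B^*$ converge weak\* to $u^*$. Its coefficients lie in $[0,6]$, so along a subnet the $n$th coefficient converges to some $a_n\ge0$ for every $n$. The $n$th partial sums $s_{n,\nu}^*$ then converge to the partial sum $s_n^*$ with these coefficients. Since
$$u_\nu^*-s_{n,\nu}^*\in Q_{n+1}\cap4\mathbb B^*\subset12V_{n+1},$$
we get $u^*-s_n^*\in12V_{n+1}$. Hence $s_n^*\to u^*$ weak\*, and $u^*\in Q_k$. The Krein–Šmulian theorem proves the claim.

Suppose that $x^*$ is nonnegative on $D$. By the bipolar theorem, $x^*$ belongs to the weak\* closure of each $P_k$, and hence to each $Q_k$. Thus $x^*=0$, and the convex cone $D$ is dense. $\square$

The next lemma produces conically null sequences from nets by a closing-off argument of Kaplansky type.

**Lemma 3.3 (selection of conically null sequences).** *Suppose that $X$ contains a WCD set $A$ whose closed linear span has finite codimension. Let $M_1\supset M_2\supset\cdots$ be subsets of $S^*$, each having $0$ in its weak\* closure. Then there is a conically null sequence with $x_k^*\in M_k$ for all $k$.*

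**Proof.** Enlarge the family $\{K_j\}$ associated with $A$ so that it contains the balls $m\mathbb B^{**}$, $m\in\mathbb N$, and is stable under finite intersections. Take a finite set $F_0$ such that $A\cup F_0$ is linearly dense.

Given a finite set $F_{k-1}\subset X$, choose $x_k^*\in M_k$ with $|\langle x_k^*,x\rangle|\le2^{-k}$ on $F_{k-1}$. Then choose a finite set $F_k\supset F_{k-1}$ in $X$ such that for every $j\le k$ and $x\in A\cap K_j$ there is $y\in F_k\cap K_j$ with
$$|\langle x_i^*,x-y\rangle|\le1/k,\qquad i=1,\dots,k.$$
This is possible because bounded subsets of $\mathbb R^k$ are totally bounded. Put $Y:=\operatorname{span}\bigcup_kF_k$ and $Z:=\bigcap_k\ker x_k^*$.

Fix $x\in A$. Intersecting successively the sets $K_j$ that contain $x$, we obtain members $L_1\supset L_2\supset\cdots$ of the family with $x\in\bigcap_mL_m\subset X$. By construction there are $y_m\in Y\cap L_m$ with $|\langle x_i^*,x-y_m\rangle|\le1/m$ for $i\le m$. A weak\* cluster point $y$ of $\{y_m\}$ lies in $\bigcap_mL_m\subset X$. Therefore $y\in\overline Y$ and $x-y\in Z$.

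It follows that $Y+Z$ is dense in $X$. On this subspace we have $\sum_k|\langle x_k^*,x\rangle|<\infty$, so Lemma 3.2(i) gives a conically null subsequence. Its $k$th term lies in $M_k$ because these sets decrease. $\square$

To treat sets of infinite codimension we use a known theorem: *if $E^*$ contains a copy of $\ell_1$, then the Banach space $E$ has an infinite-dimensional separable quotient*; see [7] and [1]. The first case in the following proof is close to the description of non-Grothendieck spaces by cones due to Polyrakis and Xanthos [15].

**Lemma 3.4 (annihilators of infinite dimension).** *If $Y$ is a closed subspace of infinite codimension in $X$, then $Y^\perp$ contains a conically null sequence.*

**Proof.** Adjoints of quotient maps are weak\* continuous isometries, so they preserve conically null sequences. It thus suffices to find such a sequence in the dual of $E:=X/Y$, or in the dual of a quotient of $E$.

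Suppose that some weak\* null sequence in $E^*$ is not weakly null. After extraction, changes of sign and normalization, we obtain weak\* null unit vectors $x_n^*$ and $z\in E^{**}$ with $\langle z,x_n^*\rangle\ge1$. For finitely supported nonnegative coefficients, $\sum a_n\le\|z\|\,\|\sum a_nx_n^*\|$. Hence the sequence is conically null.

Otherwise $E^*$ is weakly sequentially complete. By Rosenthal's $\ell_1$ theorem, either $E$ is reflexive or $E^*$ contains $\ell_1$. In both cases $E$ has an infinite-dimensional WCG quotient. Apply Lemma 3.3 to this quotient, with every $M_k$ equal to its dual unit sphere. $\square$

## 4. Extremal Principle and Conic Normal Compactness

**Definition 4.1 (conic normal compactness).** A *degenerate sequence* for $\Omega$ is a conically null sequence $\{x_n^*\}$ with $\sigma_\Omega(x_n^*)\to0$. The set $\Omega$ is *conically normally compact* (CNC) if it has no degenerate sequence.

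The following result refines the approximate convex extremal principle [11, Theorem 2.5] when separation fails. The sets need not have a common point.

**Proposition 4.2 (extremal systems without separation).** *If $\Omega,\Theta$ form an extremal system and are not separated, then $\Omega$ has a degenerate sequence such that*
$$\liminf_n\langle z,x_n^*\rangle\ge0\quad\text{for all }z\in\widetilde\Theta+X.\tag{4.1}$$
*In particular, a CNC set is separated from every closed convex set with which it forms an extremal system.*

**Proof.** Fix $b\in\Theta$. For integers $n>\|b\|$ put $\Delta_n:=(\Omega\cap n\mathbb B)-(\Theta\cap n\mathbb B)$.

We first check that $0\notin\operatorname{int}\overline{\Delta_n}$. If $\varepsilon\mathbb B\subset\overline{\Delta_n}$, successive approximation represents each $x\in(\varepsilon/2)\mathbb B$ as $\sum_{j\ge1}2^{-j}d_j$ with $d_j\in\Delta_n$. The two sets defining $\Delta_n$ are bounded, closed and convex, so this sum lies in $\Delta_n$. That contradicts extremality.

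Separating $\overline{\Delta_n}$ from a point of norm at most $2^{-n}$ outside it, we get $y_n^*\in S^*$ with
$$\sigma_{\Delta_n}(y_n^*)\le2^{-n}.\tag{4.2}$$
Then $\sum_n\langle y_n^*,x\rangle^+<\infty$ on the dense cone $\mathbb R^+(\Omega-\Theta)$. In particular, $\{y_n^*\}$ is weak\* null. By a translate of (2.3), each $z\in\widetilde\Theta$ is in the weak\* closure of a bounded part of $\Theta$. Since $0\in\Omega$, (4.2) gives $\langle z,y_n^*\rangle\ge-2^{-n}$ for large $n$. Hence $\{y_n^*\}$ satisfies (4.1).

Furthermore,
$$0\le\sigma_{\Omega\cap\mathbb B}(y_n^*)\le2^{-n}+\langle y_n^*,b\rangle\to0.$$
By (2.2), $y_n^*=v_n^*+e_n^*$ with $\sigma_\Omega(v_n^*)\to0$ and $\|e_n^*\|\to0$. Pass to a subsequence with $\sum_n\|e_n^*\|<1/2$, and put $x_n^*:=v_n^*/\|v_n^*\|$. These vectors satisfy (4.1) and the hypothesis of Lemma 3.2(i), and $\sigma_\Omega(x_n^*)\to0$. A subsequence is therefore degenerate. $\square$

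Recall that $\bar x\in\Omega$ is a *quasi-relative interior point* if the closure of $\mathbb R^+(\Omega-\bar x)$ is a subspace. Such a point exists if $\Omega$ is centrally symmetric, and also if $\Omega$ is separable [2].

**Proposition 4.3 (comparison of normal compactness conditions).** *We always have* CEL $\Rightarrow$ SNC $\Rightarrow$ CNC. *The three properties are equivalent if $X$ is WCD or if $\Omega$ has a quasi-relative interior point.*

**Proof.** The two implications follow from (2.5) and the definitions. Suppose now that $\Omega$ is CNC.

Let $X$ be WCD, and put $M_k:=\{x^*\in S^*\mid\sigma_\Omega(x^*)\le1/k\}$. By Lemma 3.3, some $M_k$ misses a weak\* neighborhood of $0$. Thus $\sigma_K\ge1$ on $M_k$ for a symmetric polytope $K\subset X$, and (2.5) holds with $\varepsilon=1/k$.

Next let $0$ be a quasi-relative interior point. The subspace $\overline{\mathbb R^+(\Omega)}$ has finite codimension by Lemma 3.4. Take a symmetric polytope $K$ spanning a complement of it. Then $\mathbb R^+(\Omega-K)$ is dense, and Proposition 4.2 yields $0\in\operatorname{int}(\Omega-K)$. $\square$

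The relation between the CEL and SNC properties was studied by Fabian and Mordukhovich [6], who showed that they can differ for closed convex cones. The next example shows that SNC cannot replace CNC in our main theorem.

**Example 4.4 (a CNC cone that is not SNC).** The function $\Phi(t):=te^{-1/t}$, with $\Phi(0):=0$, is convex and increasing on $[0,\infty)$. Let $X$ be the Orlicz sequence space whose unit ball is given by $I(x):=\sum_i\Phi(|x_i|)\le1$. Let $\Omega$ be its cone of nonpositive sequences. The coordinate functionals have equal norms and are weak\* null, and $\sigma_\Omega$ vanishes on them. Hence $\Omega$ is not SNC.

Suppose that $\{x_n^*\}$ is degenerate. Since $\Omega$ is a cone, we may assume that all $x_n^*$ are positive functionals. Write $e_i$ for the coordinate vectors and $m(u^*):=\sup_i\langle u^*,e_i\rangle$. We claim that
$$\inf\{m(u^*)\mid u^*\in P_k\cap S^*\}=0\quad\text{for every }k.\tag{4.3}$$
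This is clear if $\liminf_nm(x_n^*)=0$. Otherwise, along a subsequence, $\langle x_n^*,e_{i_n}\rangle\ge c>0$ with distinct indices $i_n$.

A positive functional that is at least $\eta>0$ on $N$ coordinate vectors has norm at least $\eta N\Phi^{-1}(1/N)$, and this bound tends to infinity with $N$. In particular, the vectors $(\langle x_n^*,e_i\rangle)_i$ belong to $c_0$. They are bounded and tend to zero coordinatewise, so a gliding hump gives a further subsequence with $\sup_i\sum_n\langle x_n^*,e_i\rangle<\infty$. On sums of $N$ of its terms, $m$ stays bounded while the norm tends to infinity. This proves (4.3).

Each vector of $\mathbb B$ has at most $N_k:=1/\Phi(1/k)$ coordinates larger than $1/k$, and all its coordinates are smaller than $2$. Choose $u_k^*\in P_k\cap S^*$ with $2N_km(u_k^*)\le1/4$. Take a nonnegative vector of $\mathbb B$ on which $u_k^*$ is at least $3/4$, and erase its coordinates larger than $1/k$. The resulting vector $y_k$ satisfies $\langle u_k^*,y_k\rangle\ge1/2$.

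Since $\Phi(t/2)\le e^{-1/t}\Phi(t)$, we have $I(y_k/2)\le e^{-k}$. Thus the coordinatewise supremum $y:=\sup_ky_k/2$ belongs to $\mathbb B$, and $\langle u_k^*,y\rangle\ge1/4$ for all $k$. This contradicts Definition 3.1, so $\Omega$ is CNC.

## 5. Characterization of the Separation Property

We begin with the construction that supplies all the counterexamples needed for necessity.

**Lemma 5.1 (construction of a disjoint nonseparated set).** *Let $\{x_n^*\}$ be degenerate for $\Omega$. Suppose that $w_k\in\Omega$ and $\delta_n\to0$ satisfy*
$$\bigcap_N\overline{\operatorname{co}}\{w_k\mid k\ge N\}=\emptyset,\tag{5.1}$$
$$\langle x_n^*,x\rangle\ge-\delta_n(1+\|x\|)\quad\text{for all }n\text{ and }x\in\operatorname{co}\{w_k\mid k\in\mathbb N\}.\tag{5.2}$$
*Then there is a set $\Theta$ that is disjoint from $\Omega$ and not separated from it. It can be chosen bounded if $\{w_k\}$ is bounded.*

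**Proof.** Increasing $\delta_n$, assume that $\delta_n>0$ and $\delta_n\ge\sigma_\Omega(x_n^*)$. Pass to the subsequence given by Lemma 3.2(ii), and put
$$G:=\{x\in\mathbb B\mid\langle x_n^*,x\rangle\ge-\delta_n\text{ for all }n\}.$$
This convex set contains $0$, and $\mathbb R^+(G)$ contains the dense set $D$. By uniform boundedness there is $v\in\mathbb B$ with
$$\sup_n\langle x_n^*,v\rangle/\delta_n=\infty.\tag{5.3}$$
Define
$$\Theta:=\overline{\operatorname{co}}\bigcup_k\big(w_k+k^{-2}v+k^{-1}G\big).$$
This set is bounded if $\{w_k\}$ is.

Suppose that $x^*$ satisfies the inequality in (2.1). Then $\langle x^*,k^{-1}v+g\rangle\ge0$ for all $k$ and all $g\in G$. Letting $k\to\infty$ shows that $x^*\ge0$ on $G$, and so $x^*=0$. Thus the sets are not separated.

Suppose next that $x\in\Omega\cap\Theta$. Then $x$ is the limit of points $x_j=u_j+\eta_jv+h_j$, where
$$u_j=\sum_k\lambda_{jk}w_k,\qquad\eta_j=\sum_k\lambda_{jk}k^{-2},\qquad h_j=\sum_k\lambda_{jk}k^{-1}g_{jk}.$$
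Here $g_{jk}\in G$, and each $(\lambda_{jk})_k$ is a finitely supported probability vector. We have $h_j\in G$ and, by the Cauchy–Schwarz inequality, $\|h_j\|\le\sqrt{\eta_j}\le1$. Hence $R:=\sup_j\|u_j\|$ is finite, and (5.2) gives
$$\eta_j\langle x_n^*,v\rangle\le\langle x_n^*,x_j\rangle+(2+R)\delta_n.$$
Since $x\in\Omega$, for every $n$ with $\langle x_n^*,v\rangle>0$ we obtain
$$\big(\limsup_j\eta_j\big)\langle x_n^*,v\rangle\le(3+R)\delta_n.$$
By (5.3), $\eta_j\to0$. Therefore $u_j\to x$ and $\lambda_{jk}\to0$ for each $k$. Deleting the terms with $k<N$ from $u_j$ and renormalizing the weights shows that $x\in\overline{\operatorname{co}}\{w_k\mid k\ge N\}$ for every $N$. This contradicts (5.1). $\square$

We say that $\Omega$ has a *weak asymptotic direction* if there are $a_k\in\Omega$ such that $\|a_k\|\to\infty$ and $a_k/\|a_k\|$ converges weakly in $X$. The limit is allowed to be zero.

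**Proposition 5.2 (the two obstructions to separation).** *The set $\Omega$ fails the separation property if and only if one of the following holds:*

**(A)** *There are a degenerate sequence $\{x_n^*\}$ for $\Omega$ and a point $z\in\widetilde\Omega\setminus X$ with $\langle z,x_n^*\rangle\to0$.*

**(B)** *$\Omega$ is not CNC and has a weak asymptotic direction.*

*Moreover, some bounded set $\Theta$ is disjoint from $\Omega$ and not separated from it if and only if* (A) *holds.*

**Proof.** Assume (A), and fix $0<\gamma<\operatorname{dist}(z,X)$. We combine the extraction of a subsequence with James's triangular construction [8]. At step $k$ make the following three choices.

1. Choose $n_k>n_{k-1}$ with $|\langle z,x_{n_k}^*\rangle|<1/k$ and $|\langle x_{n_k}^*,w_i\rangle|<1/k$ for $i<k$.
2. By (2.4), choose $f_k^*\in S^*$ vanishing on $w_1,\dots,w_{k-1}$ with $\langle z,f_k^*\rangle>\gamma$.
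3. By (2.3), choose $w_k\in\Omega\cap\|z\|\mathbb B$ with $|\langle x_{n_j}^*,w_k\rangle|<1/j$ and $\langle f_j^*,w_k\rangle>\gamma$ for all $j\le k$.

Then $|\langle x_{n_j}^*,w_k\rangle|<1/j$ for all $j,k$, which gives (5.2) for the subsequence. A point $x$ of the intersection in (5.1) would satisfy $\langle f_j^*,x\rangle\ge\gamma$ for all $j$. This is impossible, since $f_j^*\to0$ pointwise on the closed span of $\{w_k\}$. Lemma 5.1 now provides a bounded set $\Theta$.

Assume (B). Take a degenerate sequence and points $a_m\in\Omega$ with $\|a_m\|\to\infty$ and $v_m:=a_m/\|a_m\|\to v$ weakly. For each $t>0$ we have $tv_m\in\Omega$ when $m$ is large.

If $v\ne0$, then $w_k:=kv\in\Omega$. These points satisfy (5.1), and (5.2) holds with $\delta_n=|\langle x_n^*,v\rangle|/\|v\|$.

If $v=0$, choose inductively $n_k>n_{k-1}$ with $|\langle x_{n_k}^*,w_i\rangle|<1/k$ for $i<k$. Then put $w_k:=kv_m$, with $m$ so large that $w_k\in\Omega$ and $|\langle x_{n_j}^*,w_k\rangle|<1/j$ for $j\le k$. Again (5.2) holds for the subsequence. Since $\|w_k\|=k$, some functional tends to $+\infty$ along a subsequence of $\{w_k\}$, and this subsequence satisfies (5.1). In both cases Lemma 5.1 applies.

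Conversely, let $\Theta$ be disjoint from $\Omega$ and not separated from it. Proposition 4.2 gives a degenerate sequence satisfying (4.1). Since $\langle z,x_n^*\rangle\le\sigma_\Omega(x_n^*)\to0$ for $z\in\widetilde\Omega$, condition (A) follows once we find a point
$$z\in\widetilde\Omega\cap(\widetilde\Theta+X),\qquad z\notin X.\tag{5.4}$$
Convex sets at positive distance are separated, so there are $a_k\in\Omega$ and $b_k\in\Theta$ with $a_k-b_k\to0$.

Suppose that $\{a_k\}$ has a bounded subsequence, as it does when $\Theta$ is bounded. A weak\* cluster point $z$ of this subsequence lies in $\widetilde\Omega\cap\widetilde\Theta$. It is not in $X$ because $\Omega\cap\Theta=\emptyset$. Thus (5.4) holds.

It remains to consider the case where $\|a_k\|\to\infty$ and (B) fails. Then $v_k:=a_k/\|a_k\|$ has no weakly convergent subsequence. By the Eberlein–Šmulian theorem it has a weak\* cluster point $z\notin X$. For large $k$,
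$$v_k\in\Omega\quad\text{and}\quad b_1+\frac{b_k-b_1}{\|a_k\|}\in\Theta.$$
The latter points differ from $b_1+v_k$ by a norm null sequence. Hence $z\in\widetilde\Omega$ and $b_1+z\in\widetilde\Theta$, which again gives (5.4). $\square$

We now express the failure of (A) geometrically. Define
$$\Gamma(\Omega):=\mathbb R^+\big(\pi(\widetilde\Omega)\big)\setminus\{0\}\subset X^{**}/X.$$
No countability assumption on $X$ is needed, because the failure of (A) itself supplies the hypothesis of Lemma 3.3.

**Proposition 5.3 (bidual form of the first obstruction).** *Suppose that $\Omega$ is not CNC and that $\widetilde\Omega\ne\Omega$. Then* (A) *fails if and only if $\widetilde\Omega$ is CEL in $X^{**}$ and $\Gamma(\Omega)$ is norm open in $X^{**}/X$. In this case $\Omega$ is a WCD set whose closed linear span has finite codimension.*

**Proof.** Let $\widetilde\Omega$ be CEL and $\Gamma(\Omega)$ be open, and suppose that (A) holds. For any $u\in X^{**}$ there is $t>0$ with $\pi(z+tu)\in\Gamma(\Omega)$. Write $z+tu=\lambda z'+x$ with $\lambda>0$, $z'\in\widetilde\Omega$ and $x\in X$. Then
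$$t\langle u,x_n^*\rangle\le\lambda\sigma_\Omega(x_n^*)+\langle x_n^*,x\rangle-\langle z,x_n^*\rangle\to0.$$
Applying this also to $-u$ shows that $\{x_n^*\}$ is weakly null. Therefore $\sigma_K(x_n^*)\to0$ for every polytope $K\subset X^{**}$, which contradicts (2.5).

Conversely, suppose that (A) fails. A functional vanishing on $\Omega$ also vanishes on $\widetilde\Omega$. Hence Lemma 3.4 shows that the closed span of $\Omega$ has finite codimension.

Fix a degenerate sequence $\{y_n^*\}$ and consider the weak\* compact sets
$$K_{m,N}:=\{z\in\widetilde\Omega\cap N\mathbb B^{**}\mid\langle z,y_n^*\rangle\ge-1/m\text{ for all }n\ge N\},\qquad m,N\in\mathbb N.$$
For each $m$, the sets $K_{m,N}$ cover $\Omega$. A point outside $\widetilde\Omega$ lies in none of them. If $z\in\widetilde\Omega\setminus X$, then $\limsup_n\langle z,y_n^*\rangle\le0$, and so the failure of (A) gives $\liminf_n\langle z,y_n^*\rangle<-1/m$ for some $m$. For this $m$ we have $z\notin K_{m,N}$ for all $N$. Thus $\Omega$ is a WCD set.

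Now fix $z\in\widetilde\Omega\setminus X$ and put
$$M_k:=\{x^*\in S^*\mid\sigma_\Omega(x^*)\le1/k,\ \langle z,x^*\rangle\ge-1/k\}.$$
If $0$ were in the weak\* closure of every $M_k$, Lemma 3.3 would give (A). Hence $\sigma_K\ge1$ on $M_k$ for some $k$ and some symmetric polytope $K\subset X$. Consequently,
$$k^{-1}\|x^*\|\le\sigma_\Omega(x^*)+\langle-z,x^*\rangle^++\sigma_K(x^*)\quad\text{for all }x^*\in X^*.$$
The right-hand side is the support function of the weak\* closed convex set $\widetilde\Omega+[-z,0]+K$. Therefore
$$k^{-1}\mathbb B^{**}\subset\widetilde\Omega+[-z,0]+K,$$
and $\widetilde\Omega$ is CEL. Adding $z$ and using $[0,z]\subset\widetilde\Omega$, we get
$$z+k^{-1}\mathbb B^{**}\subset2\widetilde\Omega+X.$$
Thus $\pi(z)$ is an interior point of $\Gamma(\Omega)$. Every point of $\Gamma(\Omega)$ is a positive multiple of such a point, so $\Gamma(\Omega)$ is open. $\square$

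We can now prove the main result.

**Theorem 5.4 (characterization of the separation property).** *A nonempty closed convex subset $\Omega$ of a Banach space $X$ can be separated from every nonempty closed convex set disjoint from it if and only if at least one of the following conditions holds:*

**(i)** *$\Omega$ is weakly compact.*

**(ii)** *$\Omega$ is CNC.*

**(iii)** *$\widetilde\Omega$ is CEL in $X^{**}$, the set $\Gamma(\Omega)$ is open in $X^{**}/X$, and $\Omega$ has no weak asymptotic direction.*

*If $X$ is WCD, or if $\Omega$ has a quasi-relative interior point, then CNC can be replaced by CEL in* (ii).

*The same equivalence holds for separation from all disjoint bounded closed convex sets, provided that* (i) *is replaced by bounded weak compactness and the last requirement of* (iii) *is omitted.*

**Proof.** If $\Omega$ is CNC, then both (A) and (B) fail, and Proposition 5.2 gives the separation property. Suppose therefore that $\Omega$ is not CNC. By that proposition, separation from all disjoint bounded sets is equivalent to the failure of (A). The separation property requires in addition that there be no weak asymptotic direction.

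If $\widetilde\Omega\ne\Omega$, both equivalences follow from Proposition 5.3.

If $\widetilde\Omega=\Omega$, then (A) fails and $\Omega$ is boundedly weakly compact. For $a\in\Omega$ with $\|a\|\ge1$, the point $a/\|a\|$ lies in the weakly compact set $\Omega\cap\mathbb B$. Hence $\Omega$ has no weak asymptotic direction exactly when it is bounded, that is, weakly compact. This proves both equivalences in the remaining case.

The statement about CEL sets follows from Proposition 4.3. $\square$

The first part of the next corollary extends the theorem of [4] from Hilbert spaces to all reflexive spaces.

**Corollary 5.5 (cases where the classical dichotomy holds).** *Suppose that $X$ is reflexive, or that $X$ is arbitrary and $\Omega$ is centrally symmetric. Then $\Omega$ has the separation property if and only if it is weakly compact or CEL.*

**Proof.** In both cases CNC and CEL coincide, and only necessity needs proof. If $X$ is reflexive, condition (iii) of Theorem 5.4 implies that $\Omega$ is CEL.

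Let $\Omega=-\Omega$ have the separation property and a degenerate sequence. Then $|\langle z,x_n^*\rangle|\le\sigma_\Omega(x_n^*)\to0$ for all $z\in\widetilde\Omega$. Since (A) fails, $\widetilde\Omega=\Omega$. The preceding proof shows that $\Omega$ is weakly compact. $\square$

**Remark 5.6 (proper separation).** The separation property is unchanged if the separating hyperplane is forbidden to contain both sets. For weakly compact $\Omega$ this follows from strong separation. Any other set $\Omega\ni0$ with the separation property has a closed span of finite codimension, by Lemma 3.4 or Proposition 5.3. Given a disjoint set $\Theta$, let $E$ be a finite-dimensional complement of $\overline{\operatorname{span}}(\Omega\cup\Theta)$. Then $\Theta+E$ is closed, convex and disjoint from $\Omega$. A nonzero functional separating these two sets vanishes on $E$, so it is not constant on $\Omega\cup\Theta$.

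## 6. Sets of the Third Kind

We say that $\Omega$ is *of the third kind* if it has the separation property but is neither weakly compact nor CNC. Such a set is not SNC and has empty interior.

**Example 6.1 (bounded and unbounded sets of the third kind in $c_0$).** Let
$$\Omega:=\{x\in c_0\mid x_m^2\le x_n\ \text{ whenever }n\le m\}.$$
This set is closed and convex, and its elements have coordinates in $[0,1]$. The negatives of the coordinate functionals show that it is not SNC. By Proposition 4.3 it is not CNC.

Truncation preserves the defining inequalities, so they also describe $\widetilde\Omega$ in $\ell_\infty$. In particular, $\widetilde\Omega$ contains $[1/4,1/2]^{\mathbb N}$. Thus $\widetilde\Omega$ has interior points, and $\Omega$ is not weakly compact.

If $z\in\widetilde\Omega\setminus c_0$, then $z_n\ge(\limsup_mz_m)^2>0$ for every $n$. Conversely, if $0<a\le z_n\le b$ for all $n$, then $(a/b^2)z\in\widetilde\Omega$. Therefore
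$$\Gamma(\Omega)=\{\pi(z)\mid z\in\ell_\infty,\ \liminf_nz_n>0\},$$
which is open. By Theorem 5.4, $\Omega$ is of the third kind.

For an unbounded example, take
$$\Omega':=\big\{x\in c_0\ \big|\ ((x_m-x_n)^+)^2\le x_n\text{ for }n\le m,\ \text{ and }\ x_1\le x_n+n\text{ for all }n\big\}.$$
This closed convex set contains $\Omega$ and all the sequences $((k-n)^+)_n$ with $k\in\mathbb N$. Its elements are nonnegative, so it is not CNC. Every $z\in\widetilde{\Omega'}$ satisfies $0\le z_m\le z_n+\sqrt{z_n}$ for $m\ge n$, and so $\liminf_nz_n=0$ forces $z\in c_0$. Hence $\Gamma(\Omega')=\Gamma(\Omega)$.

For $x\in\Omega'$ we have $\|x\|\le x_1+\sqrt{x_1}$ and $x_n\ge x_1-n$. Thus $x/\|x\|$ tends coordinatewise to $(1,1,\dots)\notin c_0$ as $\|x\|\to\infty$. There is consequently no weak asymptotic direction, and $\Omega'$ is also of the third kind.

**Theorem 6.2 (existence of sets of the third kind).** *Every nonreflexive WCG space contains a bounded set of the third kind. Conversely, a Banach space containing a set of the third kind is nonreflexive and WCD.*

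**Proof.** A set of the third kind satisfies $\widetilde\Omega\ne\Omega$ by the proof of Theorem 5.4, and (A) fails for it. The converse assertion thus follows from Proposition 5.3, since adding finitely many points preserves the WCD property.

Let $X$ be nonreflexive and WCG. Take a linearly dense weakly compact set $K$, which can be chosen convex and symmetric by Krein's theorem. Choose $z_0\in\mathbb B^{**}$ with $\operatorname{dist}(z_0,X)>1/2$. By (2.4) and Lemma 3.3, there is a conically null sequence with $\langle z_0,x_n^*\rangle>1/2$ for all $n$.

*Step 1: an auxiliary cone.* Put
$$P:=\{x\in X\mid\langle x_n^*,x\rangle\ge0\text{ for all }n\},\qquad Q:=\Big\{\sum_na_nx_n^*\ \Big|\ a\in\ell_1,\ a\ge0\Big\}.$$
For $a\ge0$ we have $\|a\|_1/2\le\|\sum_na_nx_n^*\|\le\|a\|_1$. The map $a\mapsto\sum_na_nx_n^*$ is the adjoint of an operator from $X$ into $c_0$, and the set $\{a\ge0\mid\|a\|_1\le2\}$ is weak\* compact. Hence $Q\cap\mathbb B^*$ is weak\* compact, and $Q$ is weak\* closed by the Krein–Šmulian theorem.

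The bipolar theorem now shows that $\sigma_P$ is zero on $-Q$ and infinite elsewhere. By (2.2),
$$\sigma_{P\cap\mathbb B}(x^*)=\operatorname{dist}(x^*,-Q).\tag{6.1}$$
Since $z_0$ is dominated by $\sigma_P$, (2.3) places it in the weak\* closure of $P\cap\mathbb B$. Choose $w_k\in P\cap\mathbb B$ with $\langle x_n^*,w_k\rangle>1/2$ for $n\le k$. For any nonincreasing null sequence $\{c_n\}$, the vector $y:=2\sum_k(c_k-c_{k+1})w_k$ satisfies
$$\|y\|\le2c_1,\qquad\langle x_n^*,y\rangle\ge c_n\quad\text{for all }n.\tag{6.2}$$

*Step 2: definition of the set.* Define weak\* lower semicontinuous seminorms on $X^{**}$ by
$$p_n(z):=\sup\{\langle z,x^*\rangle\mid x^*\in\mathbb B^*,\ \sigma_K(x^*)\le1/n\}.$$
They satisfy $p_{n+1}\le p_n\le\|\cdot\|$. They tend to zero pointwise on $\operatorname{span}K$, and hence on $X$.

If $p_n(z)\le1$, then $\langle z,x^*\rangle\le\|x^*\|+n\sigma_K(x^*)$ for all $x^*$. Thus $z$ belongs to the weak\* compact convex set $\mathbb B^{**}+nK$. By homogeneity, $p_n(z)\ge\operatorname{dist}(z,X)$ for all $z\in X^{**}$.

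Now put
$$\Omega:=\{x\in\mathbb B\mid p_n(x)^2\le\langle x_n^*,x\rangle\text{ for all }n\}.$$
This is a bounded closed convex set containing $0$. It is not CNC, since $\sigma_\Omega(-x_n^*)=0$. Lower semicontinuity gives
$$\langle z,x_n^*\rangle\ge\operatorname{dist}(z,X)^2\quad\text{for all }z\in\widetilde\Omega\text{ and all }n.\tag{6.3}$$

*Step 3: comparison of the set with the cone.* We claim that
$$P\cap\mathbb B\subset t^{-1}\Omega+8t\mathbb B\quad\text{for }0<t\le1/8.\tag{6.4}$$
Given $x\in P\cap\mathbb B$, put $y_0:=tx$. Using (6.2), choose successively $y_{j+1}$ such that
$$\|y_{j+1}\|\le2^{j+2}\|y_j\|^2,\qquad\langle x_n^*,y_{j+1}\rangle\ge2^{j+1}p_n(y_j)^2\quad\text{for all }n.$$
Induction gives $\|y_j\|\le2^{-j}t$ and $\|y_{j+1}\|\le4\cdot2^{-j}t^2$. Hence $y:=\sum_{j\ge0}y_j$ lies in $\mathbb B$, and $\|y-tx\|\le8t^2$. By the Cauchy–Schwarz inequality and the inclusion $y_0\in P$,
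$$p_n(y)^2\le\sum_{j\ge0}2^{j+1}p_n(y_j)^2\le\sum_{j\ge1}\langle x_n^*,y_j\rangle\le\langle x_n^*,y\rangle.$$
Thus $y\in\Omega$, which proves (6.4).

If $\Omega$ were weakly compact, taking weak\* closures in (6.4) would give $\operatorname{dist}(z_0,X)\le8t$ for all small $t$. Hence $\Omega$ is not weakly compact.

*Step 4: the separation property.* Condition (B) fails because $\Omega$ is bounded. Let $\{u_j^*\}$ be any degenerate sequence for $\Omega$. By (6.1) and (6.4),
$$\operatorname{dist}(u_j^*,-Q)\le t^{-1}\sigma_\Omega(u_j^*)+8t\quad\text{for }0<t\le1/8.$$
Hence there are $q_j^*\in Q$ with $\|u_j^*+q_j^*\|\to0$, and so $\|q_j^*\|\to1$. For $z\in\widetilde\Omega\setminus X$, inequality (6.3) yields $\langle z,q_j^*\rangle\ge\operatorname{dist}(z,X)^2\|q_j^*\|$. Therefore
$$\limsup_j\langle z,u_j^*\rangle\le-\operatorname{dist}(z,X)^2<0.$$
Thus (A) fails as well, and Proposition 5.2 completes the proof. $\square$

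**Corollary 6.3 (the classical dichotomy characterizes reflexivity).** *A WCG space, in particular a separable Banach space, is reflexive if and only if each of its closed convex subsets with the separation property is weakly compact or CEL.*

**Proof.** Combine Corollary 5.5 with Theorem 6.2, recalling that CEL sets are CNC. $\square$

In a space that is not WCD, such as $\ell_\infty$, Theorem 6.2 shows that conditions (i) and (ii) of Theorem 5.4 already cover all sets with the separation property. We do not know whether every nonreflexive WCD space contains a set of the third kind.
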